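# On the Necessity of Branching Mechanisms in Infinitely Divisible Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal models for count data start from a postulated functional form. The Poisson Branching Structural Causal Model (PB-SCM) postulates that every event triggers its own offspring independently. We show that this form can be derived. Suppose that the counts are infinitely divisible, that is, they sum a Poisson number of independent clusters with an arbitrary law. Suppose also that they are Markov with respect to a directed acyclic graph whose sources are Poisson. Under a nondegeneracy condition, we prove that every mechanism is then a sum of independent generalized thinnings and an independent noise, provided that no edge $i\to j$ satisfies $\emptyset\ne Pa(i)\subseteq Pa(j)$. This graphical condition is exact. On an arbitrary graph, we prove that a model with Poisson noise and a non-branching mechanism fails to be infinitely divisible for almost all noise rates. Finally, we extend the adjacency and collider tests of PB-SCM to infinitely divisible Bayesian networks in general. For fixed rate and signal bounds, the resulting algorithm needs $O(\log d)$ samples on $d$ variables.

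## 1 Introduction

Counts of alarms, infections or purchases are totals over many independent contributors. In an online shop, one visitor produces a small cluster of page views, cart additions and orders, and the daily record adds up these clusters. When contributors are numerous and individually rare, the law of small numbers makes the total compound Poisson, or equivalently infinitely divisible. This assumption places no restriction on what happens inside a cluster.

Causal discovery for counts has relied on much more specific assumptions. These include conditional Poisson laws (Park and Raskutti [2015]), zero inflation (Choi et al. [2020]), and the binomial thinning of PB-SCM (Qiao et al. [2024]). For PB-SCM, Xiang et al. [2024] obtained the probability generating function (PGF) in closed form and read the local causal structure from its logarithm. Their formula shows that PB-SCM is infinitely divisible. They motivate the model by the view that branching is inherent in count data. Whether branching is necessary, or only one convenient choice, is the converse of their theorem.

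In this paper, we prove such a converse. For continuous data, a Gaussian Bayesian network is automatically a linear structural equation model. We establish the counterpart for counts, with infinite divisibility in place of Gaussianity and thinning in place of linearity. Infinitely divisible laws form a nonparametric family, and their conditional laws have no fixed form. The conclusion comes from their interaction with the Markov property.

We make three contributions. 1) We determine exactly the graphs on which one nondegenerate infinitely divisible law with Poisson sources is forced to be a branching model (Theorem 2). 2) We show that branching is necessary on every graph, outside a null set of Poisson noise rates (Theorem 3). 3) We identify and learn the Markov equivalence class with no functional assumption, using only which counts are zero (Theorems 1 and 4).

## 2 Related work

PB-SCM uses the thinning operator of Steutel and van Harn [1979]. Its identifiability has been studied through cumulants (Qiao et al. [2024]), through the PGF (Xiang et al. [2024]), and with latent confounders (Qiao et al. [2026]). Gao et al. [2026] treat Poisson offspring and general noise, and Côté et al. [2024] construct Poisson Markov trees. All of these works assume a thinning mechanism.

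The closest converse is due to Wolpert and Brown [2021]. They derive a branching form for infinitely divisible integer-valued Markov chains that are stationary and reversible. Their argument applies the Markov identity to every convolution root of the law. We use the Markov property of a single law, need no symmetry, and allow several interacting parents. Our first step, Theorem 1(a), extends their argument of conditioning on a zero.

Engelke et al. [2022] define graphical models through conditional independence of the Lévy measure, whereas we impose it on the observed counts. Fan et al. [2024] ask when conditional independence survives summation; we make no assumption on the summands.

## 3 Infinitely Divisible Bayesian Networks

We first define the two model classes and then recall the facts about PGFs that we use.

### 3.1 Problem Formulation

Let $\mathcal G$ be a directed acyclic graph (DAG) on $[d]=\{1,\dots,d\}$, numbered in a topological order. Parents, children and ancestors are denoted by $Pa$, $Ch$ and $An$. A *source* is a vertex without parents. Let $\mathbb N=\{0,1,\dots\}$, let $e_i$ be the unit vectors, and order vectors coordinatewise. The *first vertex* of $y\neq0$ is the least element of its support. We write $z^y=\prod_i z_i^{y_i}$, and $[z^y]$ extracts a coefficient.

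**Definition 1** (Infinitely Divisible Bayesian Network, IDBN). *A random vector $X\in\mathbb N^d$ is an IDBN on $\mathcal G$ if it is Markov with respect to $\mathcal G$ and*

$$G_X(z):=\mathbb E[z^X]=\exp\sum_{y\ne0}\nu(y)(z^y-1)\tag{1}$$

*for a finite measure $\nu$. A vector $y$ with $\nu(y)>0$ is a cluster. The IDBN is regular if $\nu(e_i)>0$ for every vertex and $\nu(e_i+e_j)>0$ for every edge.*

In terms of the mass function $p$, regularity says that $p(e_i)>0$ and that $p(0)p(e_i+e_j)\neq p(e_i)p(e_j)$ on edges. It holds in every PB-SCM with positive rates and coefficients in $(0,1)$. The *mechanism* of $j$ is the conditional law of $X_j$ given its parents. The *noise* of $j$ is that law when all parents are zero.

**Definition 2** (Branching SCM). *The mechanism of $j$ is branching if there are PGFs $g_j$ and $f_{ij}$ with*

$$\mathbb E[s^{X_j}\mid X_{Pa(j)}=x]=g_j(s)\prod_{i\in Pa(j)}f_{ij}(s)^{x_i}.\tag{2}$$

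*A branching SCM is a Bayesian network in which every mechanism is branching.*

Equation (2) says that each event of type $i$ independently triggers a number of type $j$ events with PGF $f_{ij}$, and that independent noise is added. This is the generalized thinning of Latour [1998]. PB-SCM is the case of Bernoulli offspring and Poisson noise.

**Goal.** Determine when an IDBN must be a branching SCM, and recover its graph from samples.

### 3.2 Preliminary

A marginal $X_A$ of (1) is again compound Poisson, with measure $\nu_A(y)=\sum_{x:\,x_A=y}\nu(x)$. If $A$ is closed under taking parents, then $X_A$ is an IDBN, and it inherits regularity. Conditioning on $X_S=0$ deletes the clusters that meet $S$. Up to normalization, this gives the local PGF of Xiang et al. [2024]. If all $\nu(e_i)$ are positive, then $p$ is positive everywhere.

For a branching SCM, conditioning from the last vertex backwards gives their closed form with general offspring:

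$$G_X(z)=\prod_v g_v(T_v),\qquad T_v=z_v\prod_{l\in Ch(v)}f_{vl}(T_l).\tag{3}$$

Each $T_v$ is a PGF. Hence a branching SCM with compound Poisson noise is an IDBN.

## 4 Necessity of Branching and Structure Learning

We begin with an example and with the constraints that hold on every graph. We then state the characterization and turn to structure learning. All proofs are in the Appendix.

### 4.1 Motivating Example

Take the chain $1\to2\to3$ with $X_1$ Poisson. A cluster then contains at most one event of type 1. Given $X_1=n$, exactly $n$ independent clusters carry such an event, so the mechanism of 2 is branching.

The mechanism of 3 is less obvious, since a cluster may contain several events of type 2. Suppose that two such events act differently together than separately, so that (2) is off by a factor $1+\delta$ at $x_2=2$. The mechanism sees only the count $X_2$. It therefore applies this factor also to two events from different clusters. As a result, $\log G_X$ acquires a term $z_1^2z_2^2$ whose coefficient is a positive multiple of $\delta$. No cluster has two events of type 1, so $\delta=0$.

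If we add the edge $1\to3$, the mechanism also sees $X_1$ and can compensate. Our main theorem determines the graphs on which compensation is possible.

### 4.2 Clusters and Independent Influence

Call a vertex set *rooted* if its induced subgraph has exactly one source. Equivalently, every vertex but the first has a parent in the set. Rooted sets are connected.

**Theorem 1** (Structure on an arbitrary graph). *Let $X$ be a regular IDBN.*

*(a) The support of every cluster is rooted.*

*(b) There are PGFs $g_j$ and $k_C(\cdot\mid x_C)$, indexed by the connected components $C$ of the subgraph induced on $Pa(j)$, such that*

$$\mathbb E[s^{X_j}\mid X_{Pa(j)}=x]=g_j(s)\prod_C k_C(s\mid x_C).$$

*(c) Let $i\to j$ lie in no triangle. If $i$ has Poisson noise, or has two non-adjacent parents, then $k_{\{i\}}(s\mid n)=f_{ij}(s)^n$ for a PGF $f_{ij}$.*

*Except for the second case of (c), only the condition $\nu(e_i)>0$ for all $i$ is needed.*

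Thus unconnected groups of parents contribute additively and independently. The theorem already excludes a standard model. In a conditionally Poisson network, the first non-source vertex has only Poisson sources as parents, so (b) and (c) make its mean affine. Hence a Poisson network with nonconstant log-linear rates is never infinitely divisible.

### 4.3 Characterization of Branching

Theorem 1 leaves open interactions between adjacent parents, and also edges whose tail has non-Poisson noise. Both are governed by one graphical notion.

**Definition 3** (Nested edge). *An edge $i\to j$ is nested if $\emptyset\ne Pa(i)\subseteq Pa(j)$.*

Triangle-free graphs have no nested edges. Triangles and larger cliques are also allowed, as long as the tail of each edge is a source or has a parent that the head lacks.

**Theorem 2** (Necessity of branching). *Let $\mathcal G$ be a DAG.*

*(a) Let $X$ be a regular IDBN on $\mathcal G$ with Poisson sources. If no nested edge ends in $An(j)\cup\{j\}$, then the mechanism of $j$ is branching, with compound Poisson noise.*

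*(b) If $i\to j$ is nested, then some regular IDBN on $\mathcal G$ has Poisson noise at every vertex and a non-branching mechanism at $j$.*

*Consequently, every regular IDBN on $\mathcal G$ with Poisson sources is a branching SCM if and only if $\mathcal G$ has no nested edge.*

No moment condition or genericity is required. The proof writes any departure from branching as a series of corrections to (3). The earliest correction produces a polynomial identity in the counts of earlier vertices. Degree counting and unique factorization then exhibit a nested edge.

The hypothesis on sources cannot be dropped. On $1\to2$, give unit mass to each of $e_1$, $e_2$, $e_1+e_2$ and $2e_1$. Then $k_{\{1\}}(s\mid1)=(1+s)/2$, while $k_{\{1\}}(s\mid2)=((1+s)^2+2)/6$ is not its square.

**Corollary 1.** *Let $X$ be a regular IDBN with Poisson sources on a DAG without nested edges.*

*(a) $X$ is a PB-SCM if and only if $\nu(ke_j)=0$ for all vertices $j$ and $\nu(e_i+ke_j)=0$ for all edges $i\to j$, whenever $k\ge2$.*

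*(b) For every $t>0$, the law with measure $t\nu$ is a branching SCM with the same graph and offspring laws.*

Part (a) characterizes PB-SCM by properties of its distribution. Part (b) says that the Markov property for one length of observation window implies it for every length.

The counterexample in Theorem 2(b) is tuned to the noise rate of $i$. If a mechanism is fixed separately from the rates, such tuning is exceptional on every graph.

**Theorem 3** (Necessity on every graph). *Fix any DAG and any kernels $m_j(\cdot\mid x_{Pa(j)})$ on $\mathbb N$ with $m_j(0\mid0)=1$ and $m_j(0\mid x)>0$ for all $x$. Generate $X_j=M_j+\epsilon_j$ recursively, with $M_j\sim m_j(\cdot\mid X_{Pa(j)})$ and independent $\epsilon_j\sim\mathrm{Pois}(\mu_j)$. Exactly one of the following holds.*

*(i) Every mechanism is branching, and $X$ is infinitely divisible for all $\mu\in(0,\infty)^d$.*

*(ii) $X$ is infinitely divisible only for $\mu$ in a Lebesgue null set.*

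### 4.4 Identifiability

Let $\pi(S)$ be the total mass of the clusters with support $S$. By Theorem 1(a), $\pi$ vanishes on non-adjacent pairs and on unshielded colliders. Call an IDBN *$\gamma$-visible* if $\pi\ge\gamma>0$ on every edge and every unshielded non-collider triple. By (3), every regular branching SCM with compound Poisson noise is visible for some $\gamma$.

For a visible IDBN, $\pi$ therefore determines the skeleton and the unshielded colliders, and hence the Markov equivalence class. The adjacency and collider tests of Xiang et al. [2024] detect exactly these masses, so they do not depend on thinning. Their triangle test does. If an event at the top of a triangle triggers at most one event in total, no type occurs twice in a cluster, and the squared term used for orientation is absent.

### 4.5 Learning the Causal Structure

The local PGF uses only samples in which all but two or three coordinates vanish. Such samples are exponentially rare in $d$, and Xiang et al. [2024] name scaling as their main limitation. Since clusters are connected, it suffices to condition on a small neighborhood.

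For disjoint sets $A\neq\emptyset$ and $S$, inclusion–exclusion gives

$$I(A\mid S):=\nu\{y:\ y_a>0\text{ for all }a\in A,\ y_S=0\}=\sum_{B\subseteq A}(-1)^{|B|}\log\mathbb P(X_{S\cup B}=0).\tag{4}$$

Let $\hat I$ be the same expression with empirical frequencies. The following search adapts the greedy neighborhood methods of Bresler [2015] and Bresler et al. [2019].

**Algorithm 1: Causal discovery from zero patterns**

1. For each $i$, start with $S=\emptyset$. While $\max_{j\notin S\cup\{i\}}\hat I(\{i,j\}\mid S)>\gamma/2$, add a maximizer to $S$.
2. Let the neighbors of $i$ be those $j\in S$ with $\hat I(\{i,j\}\mid S\setminus\{j\})>\gamma/2$.
3. For each unshielded triple $A$, let $S$ be the set of its outside neighbors. Orient $A$ as a collider if $\hat I(A\mid S)\le\gamma/2$.

**Theorem 4** (Sample complexity). *Let $X$ be a $\gamma$-visible IDBN on any DAG of maximum degree at most $\Delta$, where $\Delta\ge1$. Suppose that $\mathbb P(X_i=0)\ge e^{-\kappa}$ for all $i$ and that $\gamma\le\min(1,\kappa)$. Put $\sigma=\lceil2\Delta\log(3\kappa/\gamma)\rceil+3\Delta$. There is an absolute constant $C_0$ such that, from*

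$$m\ge C_0\,\gamma^{-2}e^{\kappa\sigma}\big(\sigma\log(d+1)+\log(2/\delta)\big)$$

*independent samples, Algorithm 1 returns the skeleton and the unshielded colliders in time $O(md^2\sigma^2)$, with probability at least $1-\delta$.*

## 5 Conclusion

For regular laws with Poisson sources, infinite divisibility and the Markov property force branching exactly on the graphs without nested edges. For fixed mechanisms with Poisson noise, they force it on all graphs outside a null set of rates. Causal structure can also be learned in this class without choosing a mechanism.

We have not classified all the exceptional laws that nested edges permit, and we do not know whether the edge condition in regularity can be weakened in Theorem 2. The Markov assumption excludes general hidden confounding. The sample bound is exponential in $\kappa\Delta$, and the algorithm has not been evaluated empirically.

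# Appendix

Logarithms and coefficients of series in $z$, $w$ and $t$ are understood formally.

## A Proof of Theorem 1

**Part (a).** Fix $j$ and put $B=[j-1]\setminus Pa(j)$. Given $X_{Pa(j)}=0$, the events $\{X_B=0\}$ and $\{X_j=0\}$ are independent. The logarithm of their joint conditional probability, minus the logarithms of the two marginal ones, equals

$$\nu\{y:\ y_{Pa(j)}=0,\ y_B\ne0,\ y_j>0\}.$$

This mass is therefore zero. So a cluster that contains $j$ and an earlier vertex contains a parent of $j$. ∎

The remaining proofs use the following lemma. Fix $j$, put $U=[j-1]$, and let $p_U$ be the mass function of $X_U$. For $s\in(0,1)$ define

$$g_j(s)=\mathbb E[s^{X_j}\mid X_U=0],\qquad f_{ij}(s)=\frac{\mathbb E[s^{X_j}\mid X_U=e_i]}{g_j(s)},\qquad K(x)=\frac{\mathbb E[s^{X_j}\mid X_U=x]}{g_j(s)\prod_if_{ij}(s)^{x_i}}.$$

By the Markov property, $f_{ij}=1$ for $i\notin Pa(j)$, and $K$ depends only on $x_{Pa(j)}$. Also $K(0)=K(e_i)=1$.

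**Lemma 1.** *Let $X$ be an IDBN with all $\nu(e_i)>0$. Then $g_j$ is compound Poisson with masses $\nu_{[j]}(ke_j)$, and $f_{ij}$ is the PGF with coefficients $\nu_{[j]}(e_i+ke_j)/\nu_U(e_i)$. Every nonconstant monomial of*

$$\log\sum_xp_U(x)K(x)z^x$$

*has a cluster of $X_U$ as its exponent.*

*Proof.* For $y\in\mathbb N^U\setminus\{0\}$ put $\nu^s(y)=\sum_k\nu_{[j]}(y,k)s^k$, and let $H_s(z)=\sum_y\nu^s(y)z^y$. Then $\nu^s(y)>0$ exactly when $\nu_U(y)>0$. Equation (1) for $X_{[j]}$ gives the stated form of $g_j$ and

$$\sum_xp_U(x)\,\mathbb E[s^{X_j}\mid X_U=x]\,z^x=p_U(0)\,g_j(s)\,e^{H_s(z)}.$$

Comparing with $s=1$ yields

$$\mathbb E[s^{X_j}\mid X_U=x]=g_j(s)\,\frac{[z^x]e^{H_s}}{[z^x]e^{H_1}}.\tag{A.1}$$

Taking $x=e_i$ gives $f_{ij}$. The last assertion follows by replacing $z_i$ with $z_i/f_{ij}(s)$. ∎

In particular, the mechanism of $j$ is branching exactly when $K\equiv1$ for every $s$.

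**Part (b).** In (A.1) we may set $x$ and $z$ to zero outside $Pa(j)$. By part (a) for $X_U$, each remaining cluster lies in one component $C$. The ratio in (A.1) therefore factors over components. Each factor has nonnegative coefficients in $s$ and equals 1 at $s=1$. ∎

**Part (c).** Suppose that $n\ge2$ is least with $\delta=K(ne_i)-1\ne0$. Set $z_l=0$ for $l\in Pa(j)\setminus\{i\}$. Modulo $z_i^{n+1}$, the logarithm in Lemma 1 differs from $\log G_{X_U}$ by $\delta z_i^nF$, where

$$F=[z_i^n]\exp\sum_{y_i\ge1}\nu_U(y)z^y.$$

Thus every monomial of $z_i^nF$ comes from a cluster. The coefficients of $F$ are nonnegative and its constant term is positive. So $ne_i$ is a cluster of $X_U$, which is impossible if $i$ has Poisson noise.

Now let $a,b$ be non-adjacent parents of $i$. Neither is a parent of $j$. The coefficient of $z_az_b$ in $F$ is at least

$$\nu_U(e_a+e_i)\,\nu_U(e_b+e_i)\,\nu_U(e_i)^{n-2}/(n-2)!>0.$$

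But $\{a,b,i\}$ is not rooted, contradicting part (a). ∎

## B Proof of Theorem 2

### B.1 An Expansion Around the Branching Model

For part (a), restrict to $An(j)\cup\{j\}$, so that the graph has no nested edge. By induction, assume that all mechanisms in $U=[j-1]$ are branching. Fix $s\in(0,1)$. We must prove that $K\equiv1$. Vertices other than $j$ now range over $U$.

By Lemma 1 and regularity, $g_v$ and $f_{hv}$ for $h\to v$ have positive constant and linear coefficients. Write

$$A_v(t)=\log\frac{g_v(t)}{g_v(0)}=b_vt+\cdots,\qquad B_{hv}(t)=\log\frac{f_{hv}(t)}{f_{hv}(0)}=a_{hv}t+\cdots,$$

with $B_{hv}=0$ on non-edges. Then $b_v>0$, and $a_{hv}>0$ exactly on edges. Define

$$R_v(k\mid x)=[t^k]\exp\Big(A_v(t)+\sum_hx_hB_{hv}(t)\Big),\qquad q(x)=\prod_vR_v(x_v\mid x).$$

Each $R_v(k\mid x)$ is a polynomial in $x_{Pa(v)}$ and is positive on $\mathbb N^U$. We will use the following property.

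**(R)** *If $J$ contains a parent of $v$, then $R_v(k\mid x)$ has degree $k$ in the variables $x_J$, with top homogeneous part $(\sum_{h\in J}a_{hv}x_h)^k/k!$. Moreover $R_v(1\mid x)=b_v+\sum_ha_{hv}x_h$.*

Call $y\ne0$ *admissible* if its support is rooted and $y_h\le1$ for every source $h$ of $\mathcal G$. All clusters of $X_U$ are admissible, by Theorem 1(a) and the Poisson hypothesis. We have

$$p_U(x)=p_U(0)\,q(x)\prod_{h\to v}f_{hv}(0)^{x_h}.$$

After rescaling $z$, Lemma 1 therefore gives:

$$\log\sum_xq(x)K(x)z^x\ \text{ has only admissible exponents.}\tag{B.1}$$

The next lemma is the triangular case of the inversion formula of Good [1960].

**Lemma 2.** *Let $L_0(w)$ and $L_h(w)$, $h\in U$, be series without constant terms, where $L_h$ involves only the $w_v$ with $v>h$. Define $W_h=z_he^{L_h(W)}$ recursively from the last vertex. Then*

$$\sum_xz^x\,[w^x]\exp\Big(L_0(w)+\sum_hx_hL_h(w)\Big)=\exp L_0(W).$$

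*Proof.* Only $L_0$ involves $w_1$. Summing over $x_1$ therefore substitutes $z_1e^{L_1(w)}$ for $w_1$ in $e^{L_0}$. Repeat with $x_2,x_3,\dots$. ∎

For $y$ with $\sum_vy_v\ge2$ and first vertex $h$, put

$$\theta_y(x,w)=\begin{cases}x_h\,w^{y-e_h},&y_h=1,\\ w^y,&y_h\ge2.\end{cases}$$

For real coefficients $c=(c_y)$ define

$$q_c(x)=[w^x]\exp\Big(\sum_vA_v(w_v)+\sum_{h,v}x_hB_{hv}(w_v)+\sum_yc_y\theta_y(x,w)\Big).\tag{B.2}$$

Thus $q_0=q$.

**Lemma 3.** *There is a unique $c$ with $q_c=qK$. If $c_y\ne0$, then $y$ is admissible.*

*Proof.* The term $\theta_y$ contributes to $q_c(x)$ only if $y\le x$. Let $h$ be the first vertex of $x$. Then $c_x$ enters $q_c(x)$ linearly, with coefficient $b_h$ if $x_h=1$ and coefficient 1 otherwise. Since $K(0)=K(e_i)=1$, the equations $q_c=qK$ form a triangular system with a unique solution.

Let $c'$ be $c$ with its inadmissible entries set to zero. Write the exponent in (B.2) for $c'$ as $L_0+\sum_hx_hL_h$. Each monomial $w^\eta$ of $L_h$ involves only vertices after $h$, and $e_h+\eta$ has rooted support. By downward induction, every exponent of $W_h$ has rooted support, first vertex $h$, and $h$-coordinate 1.

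The exponents of $L_0$ are admissible, because $A_v$ is linear at a source. Substituting $W$ for $w$ preserves admissibility. By Lemma 2, $\log\sum_xq_{c'}(x)z^x$ has only admissible exponents.

Suppose that $y$ is minimal among inadmissible vectors with $c_y\ne0$. Then $q_c$ and $q_{c'}$ agree strictly below $y$ and differ at $y$. The logarithms of their generating series thus have different coefficients at $z^y$. Both coefficients are zero, by the previous paragraph and (B.1). This is a contradiction. ∎

### B.2 Proof of Part (a)

Call $y$ an *atom* if $c_y\neq0$. Call $v$ *active* if $w_v$ occurs in $\theta_y$ for some atom $y$. By Lemma 3, no source is active. We assume that an atom exists and derive a contradiction.

**Step 1: a vertex that the mechanism ignores.** Let $v^*$ be the first active vertex. If $v^*\notin Pa(j)$, put $r=v^*$. Otherwise, since $v^*\to j$ is not nested, we can choose $r\in Pa(v^*)\setminus Pa(j)$. In both cases $K$ does not depend on $x_r$, and no vertex before $r$ is active.

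Write vectors as triples: the coordinates before $r$, at $r$, and after $r$. The first part of an atom is either $0$ or a unit vector.

Call an atom *special* if $y_r>0$ or if $\theta_y$ contains $w_v$ for a child $v$ of $r$. An atom that makes $v^*$ active is special. Choose $\xi$ minimal among the third parts of special atoms.

We have $K(u,n,0)=K(u,0,0)=1$, since no vertex before $r$ is active. By triangularity, no atom has third part zero. Hence $\xi\ne0$. Let $v_0$ be its first vertex.

**Step 2: the basic identity.** Evaluate (B.2) at $x=(u,n,\xi)$, and put

$$\Pi(u,n)=\prod_{v>r}R_v(\xi_v\mid u,n,\xi).$$

In $K=q_c/q$, the factors of the vertices before $r$ cancel. The terms that use no special atom contribute a function $K^\circ(u)$ that does not depend on $n$. Indeed, they contain no factor $x_r$, and in them the factors $R_v$ of $r$ and of its children also cancel.

By minimality, every special atom that contributes has third part exactly $\xi$. The possibilities are as follows.

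| Atom $y$ | Value of $\theta_y$ |
|---|---|
| $(e_h,k,\xi)$ with $k\ge0$ | $u_hw_r^kw^\xi$ |
| $(0,1,\xi)$ | $nw^\xi$ |
| $(0,k,\xi)$ with $k\ge2$ | $w_r^kw^\xi$ |
| $(0,0,\xi)$ with $\xi_{v_0}\ge2$ | $w^\xi$ |
| $(0,0,\xi)$ with $\xi_{v_0}=1$ and $\xi\ne e_{v_0}$ | $w^{\xi-e_{v_0}}$ |

A product of two such terms exceeds $\xi$ in some coordinate, so they contribute linearly.

In the last row, the missing factor $w_{v_0}$ must come from the rest of the exponent. Its coefficient there has the form

$$\ell(u,n)=b_{v_0}+a_{rv_0}n+(\text{a linear form in }u).$$

If $\xi_{v_0}\ge2$, set $\ell=1$. Let $\bar c_y=c_y$ for special atoms and $\bar c_y=0$ for all other $y$. Define a constant $\beta$ and affine functions $N,N_1,N_2,\dots$ by

$$N(u)+\beta n=\sum_{h<r}\bar c_{(e_h,0,\xi)}u_h+\bar c_{(0,1,\xi)}\,n+\bar c_{(0,0,\xi)}\,\ell(u,n),$$

$$N_k(u)=\sum_{h<r}\bar c_{(e_h,k,\xi)}u_h+\mathbf 1_{\{k\ge2\}}\,\bar c_{(0,k,\xi)}.$$

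Note that $N_1(0)=0$. If $r$ is a source, it is not active, and so all $N_k$ vanish. Collecting terms gives

$$K(u,n,\xi)=K^\circ(u)+\frac1{\Pi(u,n)}\Big(N(u)+\beta n+\sum_{k=1}^nN_k(u)\frac{R_r(n-k\mid u)}{R_r(n\mid u)}\Big).$$

The left side equals its value at $n=0$. Hence, for all $u$ and $n$,

$$N(u)\Big(\frac{\Pi(u,n)}{\Pi(u,0)}-1\Big)=\beta n+\sum_{k=1}^nN_k(u)\frac{R_r(n-k\mid u)}{R_r(n\mid u)}.\tag{B.3}$$

We claim that $N\not\equiv0$. Otherwise $\ell(0,0)>0$ gives $\bar c_{(0,0,\xi)}=0$, and then all $\bar c_{(e_h,0,\xi)}$ vanish. Equation (B.3) at $u=0$, $n=1$ gives $\beta=0$. Taking $n=1,2,\dots$ gives $N_k\equiv0$ for all $k$. So no special atom has third part $\xi$, contrary to the choice of $\xi$.

Since $N\not\equiv0$, some special atom with third part $\xi$ has $y_r=0$. Therefore

$$C=Ch(r)\cap\operatorname{supp}\xi\ne\emptyset.$$

**Step 3: we have $\sum_{v\in C}\xi_v=1$.** Suppose first that $r$ is a source. The right side of (B.3) is then $\beta n$. By (R), $\Pi(u,n)$ has degree $\sum_{v\in C}\xi_v$ in $n$. Choosing $u$ with $N(u)\neq0$ proves the claim.

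Now suppose that $r$ has a parent. Put

$$\Gamma(u,t)=\sum_nR_r(n\mid u)t^n,\qquad \psi=t\partial_t\log\Gamma=tA_r'(t)+\sum_hu_h\,tB_{hr}'(t).$$

Multiply (B.3) by $R_r(n\mid u)t^n$, sum over $n$, and divide by $\Gamma$. Since $\Gamma^{-1}(t\partial_t)^k\Gamma=(\psi+t\partial_t)^k1$, we obtain

$$N(u)\,\Phi=\Pi(u,0)\Big(N(u)+\beta\psi+\sum_{k\ge1}N_k(u)t^k\Big),\qquad\Phi:=\Pi(u,\psi+t\partial_t)\,1.\tag{B.4}$$

This holds for all nonnegative integer vectors $u$. It is therefore an identity of polynomials in $u$ over the integral domain $\mathbb R[[t]]$. The bracket is affine in $u$.

Fix $l\in Pa(r)$ and put $\psi_l=tB_{lr}'(t)=a_{lr}t+\cdots$. As a polynomial in $u_l$, the series $(\psi+t\partial_t)^k1$ has leading term $\psi_l^ku_l^k$. Applying (R) with $J=\{l,r\}$, and then with $J=\{l\}$, gives

$$\deg_{u_l}\Phi=\sum_{v\in Ch(l)\cup Ch(r)}\xi_v,\qquad\deg_{u_l}\Pi(u,0)=\sum_{v\in Ch(l)}\xi_v,$$

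where $v$ ranges over $\operatorname{supp}\xi$. The leading coefficient of $\Phi$ does not vanish: it is a nonzero multiple of the product of the series $(a_{lv}+a_{rv}\psi_l)^{\xi_v}$ over $v\in Ch(l)\cup Ch(r)$. Comparing degrees in (B.4) yields

$$\sum_{v\in C\setminus Ch(l)}\xi_v\le1\qquad\text{for every }l\in Pa(r).\tag{B.5}$$

For each $v\in C$, the edge $r\to v$ is not nested, so there is $l_v\in Pa(r)\setminus Pa(v)$. By (B.5), $\xi_v=1$, and $l_v$ is a parent of every other member of $C$.

Put $\lambda_v(u)=R_v(1\mid u,0,\xi)$ for $v\in C\cup\{r\}$. This affine function has a positive constant term, and it involves $u_h$ exactly when $h\to v$. Equation (B.3) at $n=1$ becomes

$$N\lambda_r\Big(\prod_{v\in C}(\lambda_v+a_{rv})-\prod_{v\in C}\lambda_v\Big)=(\beta\lambda_r+N_1)\prod_{v\in C}\lambda_v.$$

Suppose that $|C|\ge2$. Each $\lambda_v$ with $v\in C$ is then nonconstant, hence prime in $\mathbb R[u]$, and it divides

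$$N\lambda_r\prod_{v'\in C}(\lambda_{v'}+a_{rv'}).$$

It does not divide $\lambda_v+a_{rv}$. Nor does it divide $\lambda_r$, or $\lambda_{v'}+a_{rv'}$ for $v'\ne v$, because these affine functions involve $u_{l_v}$ and $\lambda_v$ does not. So every $\lambda_v$ with $v\in C$ is proportional to $N$. This is impossible, since $u_{l_v}$ occurs in $\lambda_{v'}$ and not in $\lambda_v$. The claim follows.

**Step 4: a nested edge.** We now have $C=\{i\}$ and $\xi_i=1$. Define $\lambda_i$ and $\lambda_r$ as above, whether or not $r$ is a source. Equation (B.3) at $n=1$ reads

$$a_{ri}\,\frac{N}{\lambda_i}=\beta+\frac{N_1}{\lambda_r}.\tag{B.6}$$

At $u=0$, this shows that $N(0)=0$ if and only if $\beta=0$. One of the two always holds:

- If $v_0=i$, then $(0,0,\xi)$ is not a special atom, so $N(0)=0$.
- If $v_0\ne i$, then $v_0$ is not a child of $r$. So $\ell$ does not involve $n$, and $(0,1,\xi)$ is inadmissible. Hence $\beta=0$.

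Thus both hold, and (B.6) becomes

$$a_{ri}N\lambda_r=N_1\lambda_i.$$

In particular $N_1\not\equiv0$, so $r$ is not a source and $\lambda_r$ is nonconstant. Since $N_1(0)=0<\lambda_r(0)$, the prime $\lambda_r$ does not divide $N_1$. It therefore divides $\lambda_i$, and every parent of $r$ is a parent of $i$. The edge $r\to i$ is nested, a contradiction.

Hence $c=0$ and $K\equiv1$. The noise is compound Poisson by Lemma 1. ∎

### B.3 Proof of Part (b)

Choose $h\in Pa(i)$, so that also $h\to j$. Start from the PB-SCM on $\mathcal G$ with all coefficients $1/2$ and all rates 1. For each event of type $h$, couple its two offspring indicators for $i$ and $j$ so that they agree with probability $3/4$.

The counts still sum independent cascades started by Poisson events, so they are infinitely divisible. Each $e_v$, and each $e_v+e_{v'}$ along an edge, is a cluster.

Let $Y$ be the number of type $i$ events triggered directly by type $h$ events. The joint mass function of $X$ is the product of the unchanged kernels at $v\ne j$ and the factor

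$$\sum_y\mathbb P(Y=y\mid x_i,x_{Pa(i)})\;\mathbb P(X_j=x_j\mid Y=y,\,x_{Pa(j)}).$$

Since $\{i\}\cup Pa(i)\subseteq Pa(j)$, this factor is a kernel that depends only on $x_{Pa(j)}$. So $X$ is a regular IDBN on $\mathcal G$, and every noise is Poisson.

At the parent values $e_h$, $e_i$ and $e_h+e_i$, the conditional PGF of $X_j$ divided by $g_j(s)$ equals

$$\frac{3+s}4,\qquad\frac{1+s}2,\qquad\Big(\frac{1+s}2\Big)^2,$$

respectively. For the last value, $Y$ is conditionally uniform on $\{0,1\}$. The third function is not the product of the first two, so (2) fails. ∎

### B.4 Proof of Corollary 1

By Theorem 2, formula (3) holds. Setting all other variables to zero shows that $\nu(ke_j)$ is a positive multiple of $[s^k]\log g_j$. In the same way, $\nu(e_i+ke_j)$ is a positive multiple of $[s^k]f_{ij}$. This proves (a). For (b), replace each $g_v$ in (3) by the PGF $g_v^t$. ∎

## C Proof of Theorem 3

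If every mechanism is branching, (3) gives (i). Suppose instead that the set $\Lambda$ of rates giving infinite divisibility is not null. We prove by induction on $j$ that every mechanism is branching. Use $K$, $R_v$ and $q$ as defined above, now with $A_v(t)=\mu_vt$. The function $K$ does not depend on $\mu$. The law has full support, so Lemma 1 applies for every $\mu\in\Lambda$.

Let $y$ be minimal with $\delta=K(y)-1\ne0$, and fix $\mu\in\Lambda$. The logarithms of $\sum q(x)K(x)z^x$ and $\sum q(x)z^x$ differ at $z^y$. By Lemma 1, $y$ is a cluster of $X_U$. Since all noise is Poisson, every cluster has coordinate 1 at its first vertex. So $y=e_h+\xi$, with $\xi\ne0$ supported after $h$.

Set $z_v=0$ for $v<h$. Both logarithms are then affine in $z_h$. Write the two series as

$$\sum_n\frac{(\mu_hz_h)^n}{n!}\,\tilde F_n\qquad\text{and}\qquad\sum_n\frac{(\mu_hz_h)^n}{n!}\,F_n.$$

Affinity gives $\tilde F_2\tilde F_0=\tilde F_1^2$ and $F_2F_0=F_1^2$.

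Put $\Pi_n=[z^\xi]F_n$, and discard all monomials that do not divide $z^\xi$. Minimality gives $\tilde F_0=F_0$ and $\tilde F_1=F_1+\delta\Pi_1z^\xi$. These series have constant term 1, so $\tilde F_2=F_2+2\delta\Pi_1z^\xi$. Therefore

$$\big(K(2e_h+\xi)-1\big)\,\Pi_2=2\delta\,\Pi_1.$$

Here $\Pi_n=\prod_{v>h}R_v(\xi_v\mid ne_h+\xi)$ is a polynomial in $\mu$, in which $\mu^\xi$ has coefficient $1/\prod_v\xi_v!$. The identity holds on a set that is not null, so it holds identically. Comparing coefficients of $\mu^\xi$ and using $\delta\ne0$ gives $\Pi_2=\Pi_1$.

On the other hand, $F_n=F_0\tau^n$, where $\tau$ has constant term 1 and its coefficient at $z^\eta$ is a positive multiple of $\nu_U(e_h+\eta)$. Since $y$ is a cluster,

$$\Pi_2-\Pi_1=[z^\xi]\,F_1(\tau-1)\ge[z^\xi]\tau>0.$$

This contradiction shows that $K\equiv1$. ∎

## D Proof of Theorem 4

**Estimation.** The clusters that meet a set $T$ have total mass at most $\kappa|T|$. Hence $\mathbb P(X_T=0)\ge e^{-\kappa|T|}$. Apply the multiplicative Chernoff bound to each of the at most $(d+1)^\sigma$ sets of size at most $\sigma$. With probability at least $1-\delta$, all their frequencies have relative error at most $\gamma/128$. By (4), we then have $|\hat I(A\mid S)-I(A\mid S)|\le\gamma/8$ whenever $|A|\le3$ and $|A\cup S|\le\sigma$. We work on this event.

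**Greedy search.** Fix $i$ and define

$$\rho(S)=\nu\{y:\ y_i>0,\ \operatorname{supp}y\ne\{i\},\ y_S=0\}\le\kappa.$$

Adding $j$ to $S$ lowers $\rho$ by $I(\{i,j\}\mid S)$. The proof of Theorem 1(a) does not use regularity, so clusters are connected. Each cluster counted by $\rho$ thus contains a neighbor of $i$, and the best available decrease is at least $\rho(S)/\Delta$.

The selected estimate exceeds $\gamma/2$, and all errors are at most $\gamma/8$. The actual decrease is therefore at least $3/5$ of the best one, and it exceeds $\gamma/3$. Before the $a$-th addition,

$$\gamma/3\le\rho(S)\le\kappa\,e^{-(a-1)/(2\Delta)}.$$

By induction, $|S|\le1+2\Delta\log(3\kappa/\gamma)$ throughout, and every query involves at most $\sigma$ vertices.

**Skeleton and colliders.** A neighbor $j\notin S$ has $I(\{i,j\}\mid S)\ge\gamma$. So the final $S$ contains all neighbors of $i$, and they all survive step 2 of the algorithm. A non-neighbor $j\in S$ has $I(\{i,j\}\mid S\setminus\{j\})=0$ by connectedness, and is removed.

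In step 3, $|A\cup S|\le3\Delta$, and connectedness gives $I(A\mid S)=\pi(A)$. This is zero for a collider and at least $\gamma$ otherwise.

**Running time.** Each vertex needs at most $\sigma$ greedy rounds, each of cost $O(md)$. Pruning costs $O(md\sigma^2)$ in total, and the triples cost $O(md\Delta^2\min(\Delta,d))$. The sum is $O(md^2\sigma^2)$. ∎
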